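# Optimal Competitive Ratios for Online Fractional Polymatroid Intersection along Strong-Map Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two arbitrary polymatroids on a common ground set grow in stages, and each change is a strong map. An online algorithm irrevocably increases a common fractional independent vector. As in online matching, every increase must use capacity that has just appeared on at least one side. For every finite pattern, announced in advance, that specifies which polymatroids may grow at each stage, we determine the optimal competitive ratio by a recursion on two concave functions of one variable. The ratio is always the same as for bipartite graphs. If the pattern is unknown, the optimal ratio is the Wang–Wong constant $0.526\ldots$. If only one polymatroid grows, it is $1-(1-1/q)^q$ for $q$ stages and $1-1/e$ for an unknown number of stages.

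## 1 Introduction

The parametric theory of polymatroid intersection asks how much of a solution can be kept when the constraints change. Its basic hypothesis is that successive rank functions are related by strong maps, so that all marginal values move in one direction. Iwata, Murota and Shigeno [8] used this hypothesis algorithmically. Fujishige and Nagano [4], extending the universal pair of bases of Nakamura [12], treated the case in which one function increases and the other decreases. They showed that the meet of two monotone paths of bases is optimal for every parameter. In particular, if one polymatroid is fixed and the other grows, there is a nondecreasing path of optimal solutions. Choosing it requires knowledge of the whole sequence.

We determine what can be guaranteed without that knowledge, and we let both polymatroids grow.

Much is known for bipartite graphs. The optimal ratio for one-sided vertex arrivals is $1-1/e$ [9]. For fractional matchings it is $1-(1-1/q)^q$ when the vertices come in $q$ batches [1]. For arrivals on both sides, Wang and Wong [17] gave a fractional $0.526$-competitive algorithm, which Tang [14] showed to be optimal; see also [15].

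The ratio $1-1/e$ has been extended to submodular constraints on the vertices [18, 19]. Hathcock et al. [6] obtained it for the intersection of a polymatroid with a partition matroid whose parts arrive; see also [10]. In these extensions the constraint on one side stays fixed. As far as we know, no ratio above $1/2$ was available for two arbitrary polymatroids that both grow adversarially.

Our main theorem gives the optimal fractional ratio for every arrival pattern, for algorithms that must use new capacity when it appears. It shows that two arbitrary polymatroids growing by strong maps are exactly as hard as a bipartite graph. The values for general patterns appear to be new even for graphs.

The main difficulty is that the increment of a strong map need not be submodular, so it cannot be treated as a newly arrived vertex. We instead compare greedy bases before and after the change. At each stage we solve a covering form of the nonlinear parametric problem of [4], whose parameter is the level of a dual variable.

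Section 2 proves the comparison lemma. Section 3 defines the problem and describes special cases. Section 4 states and proves the main results.

## 2 Preliminaries

Standard facts about polymatroids can be found in [3].

### 2.1 Basic Definitions

Let $V$ be a finite set. A *polymatroid* is a nondecreasing submodular function $\rho:2^V\to\mathbb R$ with $\rho(\emptyset)=0$. Write $x(X)=\sum_{v\in X}x(v)$ and

$$\mathbf P(\rho)=\{x\in\mathbb R_+^V: x(X)\le\rho(X)\ (X\subseteq V)\},\qquad \mathbf B(\rho)=\{x\in\mathbf P(\rho):x(V)=\rho(V)\}.$$

The members of $\mathbf B(\rho)$ are the *bases*. We write $\rho'\to\rho$, and call this a *strong map*, if $\rho'-\rho$ is a nondecreasing set function.

Products of vectors, scalar functions of vectors, $\wedge$ and $\vee$ are taken coordinatewise. A dot denotes the inner product. We abbreviate $\{v:\alpha(v)>t\}$ to $\{\alpha>t\}$. For $\alpha\ge0$ the greedy algorithm gives

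$$\hat\rho(\alpha):=\int_0^\infty\rho(\{\alpha>t\})\,dt=\max\{\alpha\cdot r:r\in\mathbf B(\rho)\}.$$

A maximizing base $r$ is called *$\alpha$-greedy*. Equivalently, every upper level set $Z$ of $\alpha$ is *tight*, meaning $r(Z)=\rho(Z)$.

### 2.2 Greedy bases under a strong map

If $Z$ is tight for $r\in\mathbf P(\rho)$, submodularity gives, for all $X\subseteq V$,

$$r(X\setminus Z)\le\rho(X\cup Z)-\rho(Z)\le\rho(X)-\rho(X\cap Z),\tag{1}$$

$$r(Z\setminus X)\ge\rho(Z)-\rho(X\cap Z)\ge\rho(X\cup Z)-\rho(X).\tag{2}$$

**Lemma 1** *Let $\rho'\to\rho$. Let $r\in\mathbf B(\rho)$ be $\alpha$-greedy and let $r'\in\mathbf B(\rho')$ be $\alpha'$-greedy.*

(a) *The vector $y$ that equals $r'$ on $\{\alpha'<\alpha\}$ and $r$ elsewhere belongs to $\mathbf P(\rho')$.*

(b) *For $W=\{\alpha'>\alpha\}$ we have $r(W)\le r'(W)$.*

PROOF: (a) Start with any $X\subseteq V$ and run through the values $t$ of $\alpha$ and $\alpha'$ in increasing order. At each $t$, intersect the current set first with $\{\alpha>t\}$ and then with $\{\alpha'>t\}$. The process ends with the empty set. An element is removed by an operation of the second kind exactly when $\alpha'(v)<\alpha(v)$. By (1) and the strong map, the $y$-weight removed in each operation is at most the decrease of $\rho'$. Hence $y(X)\le\rho'(X)$.

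(b) Start with the empty set and take the same values in decreasing order. At each $t$, add first $\{\alpha\ge t\}$ and then $\{\alpha'\ge t\}$. The elements added by operations of the second kind form $W$. By (2) and the strong map, the increase of $\rho$ is at most the added $r$-weight in an operation of the first kind, and at most the added $r'$-weight in one of the second kind. Thus $r(V)=\rho(V)\le r(V\setminus W)+r'(W)$. □

## 3 The Online Polymatroid Intersection Problem

A *pattern* is a word $\pi=\pi_1\cdots\pi_q$ in the letters $\mathsf L,\mathsf R,\mathsf B$ (left, right, both), with $\pi_1=\mathsf B$. An *instance* consists of polymatroids $\rho_j,\sigma_j$ on $V$ such that

- $\rho_0=\sigma_0=0$, and $\rho_j\to\rho_{j-1}$ and $\sigma_j\to\sigma_{j-1}$ for $j=1,\dots,q$;
- $\sigma_j=\sigma_{j-1}$ if $\pi_j=\mathsf L$, and $\rho_j=\rho_{j-1}$ if $\pi_j=\mathsf R$.

Thus $\rho_1$ and $\sigma_1$ are arbitrary. We call $\pi_j$ the *type* of stage $j$.

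An *online algorithm* starts with $x_0=0$. At stage $j$ it learns $\rho_j,\sigma_j$ and chooses $x_j\in\mathbf P(\rho_j)\cap\mathbf P(\sigma_j)$. We require that

$$x_j=x_{j-1}+d_1+d_2,\qquad d_1,d_2\ge0,\qquad r+d_1\in\mathbf P(\rho_j),\qquad s+d_2\in\mathbf P(\sigma_j)\tag{3}$$

for some bases $r\in\mathbf B(\rho_{j-1})$ and $s\in\mathbf B(\sigma_{j-1})$ with $r,s\ge x_{j-1}$. Condition (3) says that every increase uses new capacity on at least one side.

The algorithm is *$c$-competitive* if on every instance and at every stage

$$x_j(V)\ge c\max\{y(V):y\in\mathbf P(\rho_j)\cap\mathbf P(\sigma_j)\}.$$

The *optimal ratio* is the supremum of the attainable $c$. Randomization does not help against an oblivious adversary, because all the constraints are preserved by taking expectations.

**Bipartite matching with vertex arrivals.** Left vertices arrive at stages of type $\mathsf L$ or $\mathsf B$, and right vertices at stages of type $\mathsf R$ or $\mathsf B$. An edge is revealed, and must be given its value, when both its ends are present.

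For graphs with at most $n$ vertices, take $|V|=n^2$ and process the arrivals one by one. Each vertex becomes the owner of $n$ unowned elements. It also becomes the second owner of one singly owned element of each earlier neighbor. Let $\rho_j(X)$ and $\sigma_j(X)$ count the left and the right owners of elements of $X$.

These functions grow by strong maps and disclose nothing about future edges. Their common independent vectors are the fractional matchings. A base saturates every old vertex on its side, so (3) says precisely that edges between two old vertices cannot be increased.

**Part arrivals.** If $\rho_j$ is fixed and $\sigma_j$ is a partition matroid that gains one part per stage, we obtain the unweighted fractional problem of [6].

**Growing matrices.** Suppose that two matrices with column set $V$ receive new rows. Their column rank functions grow by strong maps. Appending the row $(0,1,2)$ to the row $(1,1,1)$ raises the rank of every pair and of no singleton. The increment is therefore not submodular, and this growth is not the addition of a new polymatroid.

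**Edge arrivals.** If edges may arrive between old vertices, the rank functions grow pointwise but not by strong maps. In that model no fractional algorithm beats $1/2$ [5].

## 4 Structure Theorem

We first state the results. We then construct the algorithm and the adversary, and finally evaluate the limit over all patterns.

### 4.1 Main Result

Fix $\gamma\in(0,1)$. A *profile* is a continuous, concave, nondecreasing function $F:[0,\gamma]\to\mathbb R$ with $F(\gamma)=1$. It is *steep* if all its difference quotients are at least $1$. Informally, $F(a)$ is the load allowed on a unit of capacity whose dual value is $a$.

A nonnegative profile satisfies $F(t)\ge t/\gamma$. For such a profile put

$$z_F(t)=t/F(t)\quad(t>0),\qquad z_F(0)=0,\qquad p_F(b)=1-z_F(\gamma-b).$$

By concavity, $z_F$ is nondecreasing with values in $[0,\gamma]$. Hence $p_F$ is nondecreasing with values in $[1-\gamma,1]$, and $p_F(\gamma)=1$. For a profile $G$ define

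$$(T_FG)(a)=\inf_{a\le b\le\gamma}\Big\{G(b)-\frac{b-a}{p_F(b)}\Big\}.\tag{4}$$

**Lemma 2** *If $F$ is positive, the infimum in (4) is attained, $T_FG$ is a steep profile, and $T_FG\le G$.*

PROOF: The function $p_F$ is continuous, which gives attainment and continuity. The choice $b=a$ gives $T_FG\le G$.

Let $G_b(a)=\min\{G(a),\,G(b)-(b-a)/p_F(b)\}$ for $a\le b$, and $G_b(a)=G(a)$ for $a\ge b$. This function is concave on each side of $b$. It is at most $G$ and agrees with $G$ at $b$, so it is concave throughout. Hence $T_FG=\min_bG_b$ is concave.

Finally, $(T_FG)(\gamma)=1$, and the choice $b=\gamma$ gives $(T_FG)(a)\le1-(\gamma-a)$. Together with concavity this proves steepness. □

Given $\pi$, put $F_q=G_q\equiv1$. As long as $F_j$ and $G_j$ are positive, define

$$F_{j-1}=\begin{cases}T_{G_j}F_j&\text{if }\pi_j\in\{\mathsf R,\mathsf B\},\\F_j&\text{if }\pi_j=\mathsf L,\end{cases}\qquad G_{j-1}=\begin{cases}T_{F_j}G_j&\text{if }\pi_j\in\{\mathsf L,\mathsf B\},\\G_j&\text{if }\pi_j=\mathsf R.\end{cases}\tag{5}$$

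Call $\gamma$ *admissible* if all these profiles, including $F_0$ and $G_0$, are positive. Let $\Gamma(\pi)$ be the supremum of the admissible values.

**Theorem 3** *For every pattern $\pi$ known in advance, the optimal ratio for the problem of Section 3 is $\Gamma(\pi)$. It remains $\Gamma(\pi)$ when the instances are restricted to bipartite graphs.*

Before proving the theorem we evaluate some cases.

**Corollary 4** *We have*

$$\Gamma(\mathsf B\mathsf R^{q-1})=1-\Big(1-\frac1q\Big)^q,\qquad\Gamma(\mathsf{BB})=\frac23,\qquad\Gamma(\mathsf{BBB})=\frac{20-4\sqrt2}{23}=0.6236\ldots.$$

PROOF: Put $\delta=1-\gamma$. For positive $F_1,G_1$, each of the conditions $F_0(0)>0$ and $G_0(0)>0$ is equivalent to

$$z_{F_1}(a)+z_{G_1}(\gamma-a)<1\qquad(0\le a\le\gamma).\tag{6}$$

For $\mathsf B\mathsf R^{q-1}$ we have $G_j\equiv1$ and $p_{G_j}(b)=\delta+b$ for $j\ge1$. The arithmetic–geometric mean inequality gives

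$$F_0(0)=1-\max_{0=b_0\le\dots\le b_q\le\gamma}\ \sum_{i=1}^q\Big(1-\frac{\delta+b_{i-1}}{\delta+b_i}\Big)=1-q(1-\delta^{1/q}).$$

This is positive exactly when $\delta>(1-1/q)^q$.

For $\mathsf{BB}$ we get $F_1(a)=G_1(a)=\delta+a$, and (6) becomes $\gamma<2\delta$.

For $\mathsf{BBB}$ we get $F_1(a)=G_1(a)=\delta+a-(\gamma-a)^2/(4\delta)$. This is positive when $y=\gamma/\delta<2$. Condition (6) then becomes $1-a(\gamma-a)/(4\delta^2)>y/2$ for all $a$, which is $y<4(\sqrt2-1)$. □

The first two values agree with those found for graphs in [1] and [11]. To describe the limit over all patterns, put

$$\varphi(\lambda)=\frac\lambda2\exp\int_0^1\frac{1-t}{\lambda^2-t^2}\,dt,\qquad\Gamma^*=\frac1{1+\min_{\lambda\ge1}\varphi(\lambda)}=0.526\ldots.$$

Here $\varphi(1)=1$, and the minimum, about $0.901$, is attained near $\lambda=1.2$. The number $\Gamma^*$ is the constant of [17].

**Theorem 5** *Consider the problem of Section 3 with the pattern and the number of stages unknown.*

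(a) *The optimal ratio is $\Gamma^*$, and it is attained.*

(b) *If it is known that only $\sigma_j$ changes after the first stage, the optimal ratio is $1-1/e$, and it is attained.*

### 4.2 Construction of the online solutions

**Certificates**

Let $F,G$ be nonnegative profiles and let $x\ge0$. An *$(F,G)$-certificate* for $(\rho,\sigma,x)$ consists of vectors $\alpha,\beta\in[0,\gamma]^V$, an $\alpha$-greedy base $r$ of $\rho$, and a $\beta$-greedy base $s$ of $\sigma$, such that

$$\alpha+\beta\ge\gamma,\qquad x\le F(\alpha)r,\qquad x\le G(\beta)s,\tag{7}$$

$$\hat\rho(\alpha)+\hat\sigma(\beta)\le x(V).\tag{8}$$

The vectors $F(\alpha)$ and $G(\beta)$ play the role of the water levels of [6], which come from lexicographically optimal bases [2].

A certificate shows that $x\in\mathbf P(\rho)\cap\mathbf P(\sigma)$. Moreover, every $y$ in this intersection satisfies

$$\gamma\,y(V)\le(\alpha+\beta)\cdot y\le\hat\rho(\alpha)+\hat\sigma(\beta)\le x(V).\tag{9}$$

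**Lemma 6** *Consider a stage that replaces $(\rho,\sigma)$ by $(\rho',\sigma')$. Let $F\le F'$ and $G\le G'$ be nonnegative profiles. Assume that $F\le T_{G'}F'$ if the type is $\mathsf R$ or $\mathsf B$, and that $G\le T_{F'}G'$ if the type is $\mathsf L$ or $\mathsf B$. If $(\rho,\sigma,x)$ has an $(F,G)$-certificate, then there is an increment $d=d_1+d_2$ as in (3) such that $(\rho',\sigma',x+d)$ has an $(F',G')$-certificate.*

PROOF: Let $\alpha,\beta,r,s$ be the given certificate. Fix $\theta\in(0,\gamma)$. We first obtain the conclusion with $\alpha'+\beta'\ge\theta$ in place of $\alpha'+\beta'\ge\gamma$.

*The stage problem.* Extend $F'$ and $G'$ by the value $1$ beyond $\gamma$. For $t\ge0$ put

$$u_t(v)=\begin{cases}F'(\alpha(v))\,r(v)&\text{if }\alpha(v)>t,\\F(\alpha(v))\,r(v)&\text{otherwise,}\end{cases}\qquad f_t(X)=F'(t)\rho'(X)-u_t(X).$$

Define $g_t$ in the same way from $\sigma',\beta,s,G,G'$. Consider the problem

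$$\min\Big\{\int_0^\infty\big(f_t(\{\xi>t\})+g_t(\{\eta>t\})\big)\,dt\ :\ \xi,\eta\ge0,\ \xi+\eta\ge\theta\Big\}.\tag{10}$$

The families $f_\tau$ and $g_{\theta-\tau}$ are strong-map sequences running in opposite directions, as in [4].

We locate a minimizer by uncrossing, in the manner of Topkis [16]. Let $Z=\{\alpha>t\}$. Then $u_t\ge F'(t)r$ on $Z$, and $u_t\le F'(t)r$ outside $Z$. By (1), (2) and $\rho'\to\rho$,

$$f_t(X\cap Z)\le f_t(X),\qquad\text{and}\qquad f_t(X\cup Z)\le f_t(X)\ \text{ if }\rho'=\rho.\tag{11}$$

The corresponding inequalities hold for $g_t$.

For $t\ge\gamma$ we have $Z=\emptyset$. Truncating $\xi$ and $\eta$ at $\gamma$ therefore preserves feasibility and does not increase the objective. Hence (10) has a minimizer $(\alpha',\beta')$ with all coordinates in $[0,\gamma]$.

The pair $(\alpha'\wedge\alpha,\ \beta'\vee\beta)$ is also feasible. If the type is $\mathsf L$, it is optimal by (11). So we may assume that

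$$\alpha'\le\alpha\ \text{ for type }\mathsf L,\qquad\text{and symmetrically}\qquad\beta'\le\beta\ \text{ for type }\mathsf R.\tag{12}$$

Put $\Phi(a)=\int_0^aF'(t)\,dt$. This function is convex, continuously differentiable and strictly increasing. The $\xi$-part of the objective equals

$$\max_{r'\in\mathbf B(\rho')}r'\cdot\Phi(\xi)-\sum_{v\in V}\int_0^{\xi(v)}u_t(v)\,dt.$$

It is convex, since bases are nonnegative and $u_t$ is nonincreasing in $t$. Continuing the one-variable functions linearly to negative arguments makes it a finite convex function on $\mathbb R^V$.

The constraints of (10) are linear. We may therefore apply the Karush–Kuhn–Tucker conditions and the formula for the subdifferential of a maximum [7]. They give an $\alpha'$-greedy base $r'$ of $\rho'$, a $\beta'$-greedy base $s'$ of $\sigma'$, and multipliers $d,\mu_1,\mu_2\ge0$ with

$$F'(\alpha')r'=u+d+\mu_1,\qquad G'(\beta')s'=w+d+\mu_2.\tag{13}$$

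Here $d$ is supported on $\{\alpha'+\beta'=\theta\}$, $\mu_1$ on $\{\alpha'=0\}$, and $\mu_2$ on $\{\beta'=0\}$. The vector $u$ satisfies

$$F(\alpha)r\le u\le F'(\alpha)r,\qquad u=F'(\alpha)r\ \text{ on }\{\alpha'<\alpha\},\qquad u=F(\alpha)r\ \text{ on }\{\alpha'>\alpha\},\tag{14}$$

and $w$ satisfies the analogous conditions. We take this $d$ as the increment.

*Feasibility.* By (7), (13) and (14), we have $x+d\le F'(\alpha')r'$ and $x+d\le G'(\beta')s'$.

Since $\theta<\gamma\le\alpha+\beta$, the support of $d$ lies in $\{\alpha'<\alpha\}\cup\{\beta'<\beta\}$. Let $d_1$ agree with $d$ on the first set and vanish elsewhere, and let $d_2=d-d_1$. On $\{\alpha'<\alpha\}$ we have $0<F'(\alpha)\le1$ and

$$0\le d\le F'(\alpha')r'-F'(\alpha)r\le F'(\alpha)(r'-r).$$

Hence $r+d\le r'$ on that set, and Lemma 1(a) gives $r+d_1\in\mathbf P(\rho')$. Likewise $s+d_2\in\mathbf P(\sigma')$. Since $r,s\ge x$, condition (3) holds.

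*The increase of the dual value.* Let $W=\{\alpha'>\alpha\}$. Define $c_1=p_{G'}(\alpha')$ on $W$ and $c_1=z_{F'}(\alpha')$ elsewhere. We claim that

$$\hat\rho'(\alpha')-\hat\rho(\alpha)=\alpha'\cdot r'-\alpha\cdot r\le c_1\cdot d.\tag{15}$$

Outside $W$, relations (13) and (14) and the monotonicity of $z_{F'}$ give

$$\alpha'r'=z_{F'}(\alpha')(u+d)\le z_{F'}(\alpha)F'(\alpha)r+c_1d=\alpha r+c_1d.$$

Suppose that $W\ne\emptyset$. By (12) the type is $\mathsf R$ or $\mathsf B$, so $F\le T_{G'}F'$. Write $p=p_{G'}$ and

$$\kappa(b)=\max_{0\le a\le b}\{p(b)F(a)-a\}.$$

The function $\kappa$ is nonnegative and nondecreasing. By (4), $\kappa(b)\le p(b)F'(b)-b$. On $W$ we have $d=F'(\alpha')r'-F(\alpha)r$, and therefore

$$\alpha'r'-\alpha r-c_1d=\big(p(\alpha')F(\alpha)-\alpha\big)r-\big(p(\alpha')F'(\alpha')-\alpha'\big)r'\le\kappa(\alpha')(r-r').$$

The sum of the right-hand side over $W$ is a nonnegative combination of numbers $(r-r')(\{\alpha'>\alpha\vee t\})$ with $t\ge0$. Each of them is nonpositive by Lemma 1(b), because $r$ is also $(\alpha\vee t)$-greedy. This proves (15).

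Symmetrically, $\hat\sigma'(\beta')-\hat\sigma(\beta)\le c_2\cdot d$, where $c_2=p_{F'}(\beta')$ on $\{\beta'>\beta\}$ and $c_2=z_{G'}(\beta')$ elsewhere.

To preserve (8), it remains to show that $c_1(v)+c_2(v)\le1$ whenever $d(v)>0$. By (12), the location of the support of $d$, and symmetry, we may assume that $\alpha'(v)\le\alpha(v)$ and that the type is $\mathsf L$ or $\mathsf B$. Put $b=\beta'(v)$. Since $\alpha'(v)=\theta-b$,

$$c_1(v)\le z_{F'}(\gamma-b)=1-p_{F'}(b).$$

From $0\le G(0)\le(T_{F'}G')(0)$ we get $z_{G'}(b)\le p_{F'}(b)$. Thus $c_2(v)\le p_{F'}(b)$ in both cases of its definition, as required.

Finally let $\theta\uparrow\gamma$. The vectors $\alpha',\beta',r',s',d_1,d_2$ stay in a compact set. Greediness and conditions (3), (7) and (8) are closed. A limit point therefore proves the lemma. □

The ground set need not be known in advance. An element that has so far had $\sigma$-rank zero can be inserted into a certificate with $\alpha=0$, $\beta=\gamma$ and $x=s=0$, extending $r$ greedily. The same holds with the two sides exchanged.

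### 4.3 The adversary

The adversary attaches complete bipartite graphs recursively. Adversaries of this kind are used for graphs in [14, 15]. Here the batch sizes are read off from (4).

For a profile $H$ and $y\in[0,1]$, put $H^{-1}(y)=\min\{a:H(a)\ge y\}$. This is nondecreasing in $y$. If $y>H(a)$, then $H^{-1}(y)>a$ and $H(H^{-1}(y))=y$. If $H$ is steep and $y\le H(a)$, then

$$H^{-1}(y)\ge a-(H(a)-y).\tag{16}$$

**Lemma 7** *Let $F,G$ be positive profiles, each steep or identically $1$. Let $a\in[0,\gamma]$ and $y\in[0,1]$ satisfy $(T_FG)(a)\le y$, and suppose that $y<G(a)$ or $y=1$. Then there is $m\in(0,1/F(0)]$ such that, for every $t\in[0,\min\{m,1-y\}]$, some $k\in\{0,\min\{m,1\}\}$ satisfies*

$$t-\gamma k-(1-k)\,G^{-1}(y+t)-(m-k)\,F^{-1}(t/m)\le-a.\tag{17}$$

PROOF: If $1-y\le\gamma-a$, take $m=k=1$. So assume that $1-y>\gamma-a$. Then $y<G(a)$, and a minimizer $b$ in (4) satisfies $a<b<\gamma$. Put

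$$c=\gamma-b,\qquad p=p_F(b),\qquad t^*=G(b)-y>0,\qquad m=t^*/F(c).$$

Then $m\le1/F(0)$, and the hypothesis $(T_FG)(a)\le y$ says that

$$t^*-mc=pt^*\le b-a.\tag{18}$$

It suffices to bound the left side of (17) by $t^*-mc-b$.

*Case 1: $t>t^*$.* Take $k=0$. We have $G(b)-G(a)\le t^*\le(b-a)/p$. By concavity, the slopes of $G$ beyond $b$ are at most $1/p$, so $G^{-1}(y+t)\ge b+p(t-t^*)$. Also $c'=F^{-1}(t/m)>c$ and $mc'=t\,z_F(c')\ge t(1-p)$. The left side of (17) is therefore at most $pt^*-b$.

*Case 2: $t\le t^*$ and $m\le1$.* If $G\equiv1$, then $t^*>\gamma-a$, and (18) forces $m>1$. So $G$ is steep. Take $k=m$. By (16), the left side is at most

$$t-\gamma m-(1-m)(b-t^*+t)\le t^*-mc-b.$$

*Case 3: $t\le t^*$ and $m>1$.* If $F\equiv1$, then $m=t^*\le1$. So $F$ is steep. Take $k=1$. By (16), the left side is at most

$$t-\gamma-(m-1)\big(c-(t^*-t)/m\big)\le t^*-mc-b.\qquad\square$$

By Lemma 2, every profile in (5) is steep or identically $1$. The *load* of a vertex is the total value of its edges.

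**Lemma 8** *Suppose that $F_j,G_j$ are defined and positive. For every $\varepsilon>0$ there is a constant $C$ with the following property. Let $U$ be a set of $N$ right vertices with average load $y$ after stage $j$. In the remaining stages the adversary can add at most $CN$ vertices, with edges only among these vertices and $U$, so that*

$$A-\gamma M\le-N\,G_j^{-1}(y)+\varepsilon N+C.$$

*Here $A$ is the value that the algorithm puts on the added edges, and $M$ is the size of a maximum matching of those edges. The same holds for left vertices, with $F_j$ in place of $G_j$. These strategies can be run simultaneously on disjoint sets.*

PROOF: We use downward induction on $j$. For $j=q$ nothing is added. We pass from $j$ to $j-1$ for right vertices; the other side is symmetric.

Put $a=G_{j-1}^{-1}(y)$. If $a\le G_j^{-1}(y)$, the adversary waits for one stage. Otherwise $G_{j-1}\ne G_j$, so left vertices may arrive at stage $j$. Moreover $(T_{F_j}G_j)(a)=y$, and either $y<G_j(a)$ or $y=1$. Take $m$ from Lemma 7.

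The adversary adds a set $U'$ of $\lfloor mN\rfloor$ left vertices, each adjacent to all of $U$. Let $tN$ be the value put on the new edges. Then $t\le\min\{m,1-y\}$, and Lemma 7 supplies $k$.

Set aside the $\lfloor kN\rfloor$ least loaded vertices of each of $U$ and $U'$. These can be matched to each other. At least $(1-k)N$ vertices of $U$ remain, with average load at least $y+t$. At least $(m-k)N-1$ vertices of $U'$ remain, with average load at least $t/m$.

Apply the induction hypothesis to the two remaining sets, with error $\varepsilon/(1+1/F_j(0))$ and constant $C'$. The three matchings are vertex-disjoint, so (17) gives

$$A-\gamma M\le-aN+\varepsilon N+2C'+2.\tag{19}$$

The number of added vertices is $O(N)$, because $m\le1/F_j(0)$. □

PROOF OF THEOREM 3: Let $\gamma$ be admissible. The vectors $\alpha=\beta=\gamma$ and $r=s=0$ form an $(F_0,G_0)$-certificate for $(0,0,0)$. Apply Lemma 6 at each stage with the profiles (5). By (9), the resulting algorithm is $\gamma$-competitive.

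Now let $\gamma$ be inadmissible. For some $j\ge1$, the profiles $F_j,G_j$ are positive and one of $F_{j-1},G_{j-1}$ is not. By symmetry, assume that $G_{j-1}(0)\le0$. Then left vertices may arrive at stage $j$, and Lemma 7 applies to $F_j,G_j$ with $a=y=0$. It gives a number $m>0$.

The adversary presents $N$ right vertices at stage $1$ and gives them no edges before stage $j$. From stage $j$ on, it proceeds as in the proof of Lemma 8. By (19),

$$A\le\gamma M+\varepsilon N+2C'+2,\qquad\text{while}\qquad M\ge\min\{N,\lfloor mN\rfloor\}.$$

Let $N\to\infty$ and then $\varepsilon\to0$. This shows that no algorithm has ratio above $\gamma$, even on bipartite graphs. Since every $\gamma\in(\Gamma(\pi),1)$ is inadmissible, the theorem follows. □

### 4.4 Stationary profiles

The differential equation below and its solutions are those of Wang and Wong [17], after a change of variables. A dot over a function denotes its derivative.

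PROOF OF THEOREM 5: (a) Let $\gamma=\Gamma^*$ and let $\lambda>1$ minimize $\varphi$. For $b\in[0,\gamma]$ put $\tau=2b/\gamma-1$ and

$$h(b)=\frac{\lambda\gamma}2\exp\int_0^\tau\frac{1-t}{\lambda^2-t^2}\,dt.\tag{20}$$

Then $h(\gamma)=\gamma\varphi(\lambda)=1-\gamma$, and direct calculation gives

$$h(b)\,h(\gamma-b)=\frac{\gamma^2}4(\lambda^2-\tau^2),\qquad\dot h(b)\,h(\gamma-b)=\gamma-b.\tag{21}$$

The first product exceeds $b(\gamma-b)$, so $b\,\dot h(b)<h(b)$. Thus $b/h(b)$ increases, and $\dot h(b)=(\gamma-b)/h(\gamma-b)$ decreases.

It follows that $H(b)=b+h(b)$ is a positive profile with $\dot H=1/p_H$. Concavity gives $H\le T_HH$. Lemma 6, with all four profiles equal to $H$, now applies to stages of every type. It yields a $\Gamma^*$-competitive algorithm that does not use the pattern.

Conversely, suppose that $0<\gamma<\Gamma(\mathsf B^q)$ for every $q$. By the proof of Theorem 3, $\gamma$ is admissible for all these patterns. So the profiles $H_0\equiv1$ and $H_{n+1}=T_{H_n}H_n$ are all positive. They decrease to a concave function $H$ with $b/\gamma\le H(b)\le H_1(b)=1-\gamma+b$.

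Put $h(b)=H(b)-b$. Passing to the limit in (4) gives

$$h(b)-h(a)\ge(b-a)\,\frac{\gamma-b}{h(\gamma-b)}\qquad(0\le a<b<\gamma).$$

The function $c/h(c)$ is bounded and continuous on $(0,\gamma)$. Taking Riemann sums, we obtain

$$h(a)\le(Sh)(a):=1-\gamma-\int_0^{\gamma-a}\frac{c}{h(c)}\,dc.$$

The operator $S$ is order preserving. Hence the iterates $S^nh$ increase, and they are bounded by $1-\gamma$. By dominated convergence their limit is a fixed point of $S$, which we again call $h$.

This function is continuous and nonnegative on $[0,\gamma]$ and positive on $(0,\gamma]$. It has $h(\gamma)=1-\gamma$ and satisfies the second equation of (21) on $(0,\gamma)$. Consequently $h(b)h(\gamma-b)$ has derivative $\gamma-2b$, so

$$h(b)h(\gamma-b)=h(0)h(\gamma)+b(\gamma-b).$$

This is the first equation of (21) for some $\lambda\ge1$. In particular $h(\gamma/2)=\lambda\gamma/2$. Dividing the two equations and integrating from $\gamma/2$ gives (20). Thus $1-\gamma=\gamma\varphi(\lambda)$, and so $\gamma\le\Gamma^*$.

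We conclude that $\inf_q\Gamma(\mathsf B^q)\le\Gamma^*$, and Theorem 3 completes the proof of (a).

(b) Take $\gamma=1-1/e$, $G\equiv1$ and $F(b)=1+\ln(1/e+b)$. Then $F$ is a nonnegative profile with $\dot F=1/p_G$, so $F\le T_GF$. The vectors $\alpha=0$, $\beta=\gamma$, $s=0$ and any $r\in\mathbf B(\rho_1)$ form a certificate for $(\rho_1,0,0)$. Apply Lemma 6 with these profiles, treating every stage as one of type $\mathsf R$. This gives the ratio $1-1/e$, which is optimal by Theorem 3 and Corollary 4. □

## 5 Concluding Remarks

For every arrival pattern, the optimal fractional ratio for two polymatroids growing by strong maps is given by the recursion (5) and equals the ratio for bipartite graphs. The strong-map hypothesis enters only through Lemma 1 and the uncrossing inequality (11).

The results concern fractional, unweighted solutions, and we have not analyzed the time needed to solve (10). The upper bounds use condition (3). If that condition is replaced by $x_j\ge x_{j-1}$, and the guarantee is still required at every stage, our algorithms remain valid but we do not know whether they are optimal.
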